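\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\clip}{clip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Convex Hull of Extreme Actions of Lossless Storage Fleets Has Worst-Case Extension Complexity $2^{d^{2/3+o(1)}}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint flexibility of a storage fleet over $d$ periods is a Minkowski sum of polytopes. \"Ozt\"urk et al.\ approximate it from the inside by the convex hull of $2^d$ summed extreme actions. They use a random subset of these vertices and leave open how to choose the subset optimally. We determine how much of the exponential dependence on $d$ can be removed without giving up part of the hull, for devices with constant limits and no final energy requirement. For lossless fleets of any size, the hull has a linear extended formulation of size $2^{O(d^{2/3}\log d)}$. Some lossless fleets of polynomial size require $2^{\Omega(d^{2/3}/\log d)}$, although their exact Minkowski sum has a formulation of polynomial size. The reason is that the stable set polytope of any graph with $m$ nodes occurs as a face for $d=O(m^{3/2})$. Choosing an optimal subset of vertices is NP-hard for cost and for peak power, and for cost the exponent $2/3$ in the running time is optimal under the Exponential Time Hypothesis. If lossless devices share one ratio of charging to discharging power, then size $O(d^8)$ and polynomial time suffice. With self-discharge, exponentially large fleets can require size $2^{\Omega(d)}$.
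\end{abstract}

\begin{IEEEkeywords}
energy storage, flexibility aggregation, Minkowski sum, vertex-based approximation, extension complexity, hysteresis
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} aggregator who markets a fleet of storage devices has to describe the power profiles that the fleet can deliver. These profiles form the Minkowski sum $\M$ of the device polytopes. A useful description is small, does not grow with the fleet, and contains only feasible profiles.

Listing the facets of a Minkowski sum is hard in general \cite{tiwary}. Many methods therefore inscribe sets of a prescribed shape, such as zonotopes \cite{mueller}, homothets \cite{zhao}, sums of a few virtual batteries \cite{altaha}, or deformations of a reference polytope \cite{xu}. For lossless devices, $\M$ also has an exact description as a generalized polymatroid \cite{mukhi}.

\"Ozt\"urk, Faulwasser, Worthmann, Prei{\ss}inger, and Rheinberger \cite{source} proposed a vertex-based method, which was extended in \cite{followup}. A sign vector $j\in\{-1,1\}^d$ tells all devices in each period either to charge or to discharge as far as they can. The $2^d$ resulting fleet profiles are vertices of $\M$, and their convex hull $\A$ is an inner approximation. To avoid the exponential number of vertices, the method keeps a random set $\J$ of $d^2$ sign vectors. The optimal choice of $\J$ is posed as an open problem in \cite[Sec.~VII]{source}.

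Many vertices are not an obstacle in themselves: a cuboid has $2^d$ of them and only $2d$ facets. If $\A$ had a small linear description, or if its best vertices could be found quickly, then sampling would be unnecessary. We are not aware of earlier bounds on either question for $\A$, apart from enumeration.

This paper makes three contributions, cf.\ Table~\ref{tab}. All concern devices with constant limits and no final energy requirement. First, we show that for lossless fleets the smallest linear description of $\A$ has worst-case size $2^{d^{2/3+o(1)}}$. The lower bound holds for fleets whose exact Minkowski sum has a description of polynomial size, so the approximation can be far more complex than the set it approximates. Second, we show that choosing $\J$ optimally is NP-hard for both objectives of \cite{source}, and we give a subexponential algorithm for lossless fleets. Third, we locate the source of the difficulty. It disappears if lossless devices share one ratio of charging to discharging power. With self-discharge, no subexponential bound holds for all fleet sizes.

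Several tools come from other fields. Lower bounds for stable set polytopes are due to \cite{fiorini,gjw}, and linear formulations of dynamic programs to \cite{martin}. A lossless battery is a stop operator in the sense of hysteresis theory, and its memory of nested extrema is classical \cite{brokate}. The exponent $2/3$ goes back to Jarn\'ik's work on convex lattice polygons \cite{jarnik}. Convex hulls of lattice paths also govern identities in the bicyclic monoid \cite{johnson}, which describes a counter with only a lower limit. The new steps are an embedding of arbitrary graphs into battery fleets and a bound on the memory that holds for all rating ratios at once.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} contains the construction and the size bounds, and Section~\ref{sec:sel} applies them to the choice of $\J$. Section~\ref{sec:other} treats common rating ratios and self-discharge, and Section~\ref{sec:con} concludes.

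\textbf{Notation}: We write $\clip_k(s)\coloneqq\min\{k,\max\{0,s\}\}$. For $x\in\R^d$, the vector $z(x)$ has the entries $z_t(x)\coloneqq x_1+\dots+x_t$. The vectors of zeros and ones are $\mathbf 0$ and $\mathbf 1$. For a graph $G$ on $\{1,\dots,m\}$ with edge set $E$, edges are written $ab$ with $a<b$. A vector $\beta\in\{0,1\}^m$ is \emph{stable} if $\beta_a\beta_b=0$ for all $ab\in E$, and $\STAB(G)$ is the convex hull of the stable vectors. Implied constants are absolute unless stated otherwise.

\begin{table}[t]
\caption{Worst-case extension complexity of $\A$ over fleets of any size}
\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Devices & Size & Theorem\\
\hline
Lossless, common rating ratio & $O(d^8)$ & \ref{thm:common}\\
Lossless, arbitrary ratings & $2^{d^{2/3+o(1)}}$ & \ref{thm:xc}\\
With self-discharge & $2^{\Theta(d)}$ & \ref{thm:leak}\\
\hline
\end{tabular}
\end{table}

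\section{Preliminaries}\label{sec:pre}
We use the storage model of \cite{source} with unit time step and with minimum and final energy bounds equal to zero. A battery has ratings $\underline x<0<\overline x$, a capacity $\overline S>0$, an initial state of charge (SoC) $S(0)\in[0,\overline S]$, and a self-discharge factor $\alpha\in(0,1]$. A profile $x\in\R^d$ is feasible if, for all $t$,
\begin{equation}\label{eq:model}
\underline x\le x_t\le\overline x,\qquad S(t)=\alpha S(t-1)+x_t\in[0,\overline S].
\end{equation}
A fleet consists of $n$ batteries, and $\M$ is the sum of their feasible sets. These sets satisfy both assumptions of \cite{source}.

\begin{definition}[Extreme actions \cite{source}]
For $j\in\{-1,1\}^d$, let $S^j(0)=S(0)$ and
\[
S^j(t)=\begin{cases}\clip_{\overline S}(\alpha S^j(t-1)+\overline x)&\text{if }j_t=1,\\ \clip_{\overline S}(\alpha S^j(t-1)+\underline x)&\text{if }j_t=-1.\end{cases}
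\]
The extreme action $y^j$ has the entries $S^j(t)-\alpha S^j(t-1)$. Its sum over the fleet is $v^j$, and $\A\coloneqq\Conv\{v^j:j\in\{-1,1\}^d\}$.
\end{definition}

The objectives are the cost $c^\top x$ for prices $c$ and the peak $\|x+q\|_\infty$ for a demand $q$. We call $\J\subseteq\{-1,1\}^d$ \emph{optimal} if $\Conv\{v^j:j\in\J\}$ contains a minimizer over $\A$. The Unused Potential Ratio (UPR) of \cite{source} is the share of the improvement over $x=\mathbf 0$ that is possible in $\M$ but missed by an approximation.

\begin{definition}[Extension complexity]
For a polytope $P$, $\xc(P)$ is the least number of facets of a polytope that maps affinely onto $P$.
\end{definition}
Thus $\xc(P)$ counts the inequalities needed to model $P$ in a linear program with auxiliary variables. Passing to a face does not increase it. From \eqref{eq:model} we get $\xc(\M)\le4nd$, and listing the vertices gives $\xc(\A)\le2^d$.

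Except in Theorem~\ref{thm:leak}, we make the following assumption, which also holds in the benchmark of \cite{source}.
\begin{assumption}[Lossless storage]\label{ass}
All batteries have $\alpha=1$.
\end{assumption}
We measure the energy of each battery in units of $w\coloneqq\overline x-\underline x$. We write $k\coloneqq\overline S/w$ and call $\theta\coloneqq-\underline x/w\in(0,1)$ its \emph{slope}. A sign vector is identified with the lattice path $(t,N_t)$, where $N_t$ counts the ones among $j_1,\dots,j_t$. With $U_t=U^\theta_t\coloneqq N_t-\theta t$, the SoC under the extreme action is
\begin{equation}\label{eq:stop}
S(t)=\clip_k\big(S(t-1)+U_t-U_{t-1}\big).
\end{equation}
The next two lemmas are standard, cf.\ \cite{brokate} and \cite{martin}. The proofs of all lemmas and of Proposition~\ref{prop:states} are in the appendix.

\begin{lemma}\label{lem:stop}
Let $r\le s$, $U_s=\max_{[r,s]}U$, and $L=\min_{[r,s]}U$.
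\begin{enumerate}
\item $S(s)=\min\{k,\max\{S(r)+U_s-U_r,\ U_s-L\}\}$.
\item As long as $U$ stays in $[L,U_s]$ after time $s$, the battery has the same power as if it had been full at time $s$.
\end{enumerate}
\end{lemma}
Applying the lemma to $k-S$ and $-U$ gives the corresponding statements at a minimum of $U$.

A \emph{recursion} is a list of finite sets $X_1,\dots,X_K\subset\R^d$, each given as a union of \emph{rules}. A rule is a fixed vector plus the Minkowski sum of at most two earlier sets. Unfolding rules from $X_K$ gives a \emph{derivation} of an element of $X_K$. We require that no derivation uses a set twice.

\begin{lemma}\label{lem:dp}
If a recursion has $R$ rules and $X_K\neq\emptyset$, then $\xc(\Conv X_K)\le R$. For rational data, cost and peak can be minimized over $\Conv X_K$ in time polynomial in the size of the recursion and the objective. The minimizer is obtained as a convex combination of at most $d+1$ elements of $X_K$, together with their derivations.
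\end{lemma}

\section{Main Results}\label{sec:main}
We first encode a graph $G$ with $m$ nodes in a fleet. The nodes become the corners of a convex lattice polygon. The path of a sign vector can pass through a corner or one unit above it, which stores one bit. For each edge, one battery runs empty at the first of its corners and full at the second, and so multiplies the two bits.

Choose fractions $2/5<\sigma_0<\dots<\sigma_m<1/2$ with reduced denominators
\[
7\le\rho_u\le\rho\coloneqq7\lceil\sqrt{2m+2}\,\rceil .
\]
Suitable fractions are $(i+2i')/(2i+5i')$ for coprime $1\le i,i'\le\rho/7$. They are reduced and distinct. There are enough of them, since the sum of $p^{-2}$ over the primes is below $1/2$. For $u=0,\dots,m$, set
\[
t_0=0,\quad h_u=t_u+\rho_u,\quad l_u=t_u+2\rho_u,\quad t_{u+1}=t_u+3\rho_u.
\]
Let $D\coloneqq t_{m+1}=O(m^{3/2})$ and $d\ge3D$. Let $\varphi$ be the convex function with $\varphi(0)=0$ and slope $\sigma_u$ on $[t_u,t_{u+1}]$. Among the integer times, it has integer values exactly at the $t_u$, $h_u$, and $l_u$.

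For $\beta\in\{0,1\}^m$, the \emph{template} $j(\beta)$ is given by
\begin{equation}\label{eq:template}
N_t=\lceil\varphi(t)\rceil+\begin{cases}\beta_u&\text{if }t=t_u,\ 1\le u\le m,\\1&\text{if }t=h_u,\ 0\le u\le m,\\0&\text{otherwise}\end{cases}
\end{equation}
for $t\le D$, and by $N_t=N_D$ for $t>D$. Let $\F$ be the set of periods in which all templates have the sign $-1$, and put
\[
\Lambda(\xi)\coloneqq\sum_{t\notin\F}\xi_t-3d\sum_{t\in\F}\xi_t\qquad(\xi\in\R^d).
\]

All batteries start empty and have $w=1$. The \emph{control battery} has $\theta=1/2$ and $k=1$. We denote twice its SoC by $\Gamma_t\in\{0,1,2\}$.

\begin{lemma}\label{lem:control}
Equation \eqref{eq:template} defines sign vectors. For $1\le u\le m$, we have $t_u-1,t_u+2\in\F$, and $j(\beta)_{t_u}=1$ if and only if $\beta_u=1$. For every template, $\Gamma_t=N_t-N_{t-1}$ and $\Lambda(\Gamma)=\varphi(D)$. For every other sign vector, $\Lambda(\Gamma)\le\varphi(D)-1$.
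\end{lemma}
So the control battery recognizes the templates by a linear function. Next, let $\eta\coloneqq1/(2\rho^2)$. For $ab\in E$, the \emph{edge battery} has the slope and capacity
\begin{align*}
\theta_a&\coloneqq\sigma_{a-1}+\eta/\rho_{a-1},\\
k_{ab}&\coloneqq\varphi(t_b)-\varphi(t_a)-\theta_a(t_b-t_a)+1-\eta.
\end{align*}

\begin{lemma}\label{lem:edge}
We have $2/5<\theta_a<1/2$ and $k_{ab}\ge1$. Under the templates $j(\beta)$, the battery of the edge $ab$ behaves as follows.
\begin{enumerate}
\item For some $\mu^{ab}\in\R^d$, each $S(t)$ is an affine function of $\beta$ plus $\mu^{ab}_t\beta_a\beta_b$.
\item For $1\le u\le m$, the coefficient $\mu^{ab}_{t_u+2}$ equals $\eta$ if $u=b$, and zero otherwise.
\item For $1\le u\le m$, the power in period $t_u$ is a nondecreasing function of $\beta_u$ alone, plus $\eta\beta_a\beta_b$ if $u=b$.
\item $S(d)=0$.
\end{enumerate}
\end{lemma}
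An edge battery is thus affine in $\beta$ up to a single product, and this product can be priced at time $t_b+2$. This leads to the first main result.

\begin{theorem}[Stable set polytopes are faces]\label{thm:face}
There is a constant $C_0$ with the following property. For every graph $G$ with $m$ nodes and every $d\ge C_0m^{3/2}$, one can construct in time polynomial in $d$ a fleet and positive prices such that the cost-minimal face of $\A$ is affinely isomorphic to $\STAB(G)$. The fleet has polynomially many batteries, all lossless and initially empty, with $\overline x\in[5,6]$ and $\underline x\in[-5,-4]$.
\end{theorem}

\begin{proof}
Take all edge batteries and $2W$ control batteries, where the integer $W\ge m^2$ is chosen below. Multiplying all ratings and capacities by $10$ gives the stated ranges and only rescales $\A$, so we keep $w=1$. Then
\[
z(v^j)=W\Gamma+Y,
\]
where $Y_t\in[0,m^2d]$ is the total SoC of the edge batteries. Call a number \emph{moderate} if its absolute value is bounded by a fixed polynomial in $d$, independently of $W$.

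The $\mu^{ab}_t$ are second differences of SoC values and hence moderate. Choose a moderate positive integer $1/\varepsilon$ such that $\varepsilon|\Lambda(\mu^{ab})|\le\eta/2$ for all edges, and set
\[
f(x)\coloneqq\varepsilon\big(\Lambda(z(x))-W\varphi(D)\big)-\sum_{u=1}^m z_{t_u+2}(x).
\]
By Lemma~\ref{lem:control}, the terms containing $W$ cancel on templates. Lemma~\ref{lem:edge} then gives
\[
f(v^{j(\beta)})=f_0+\sum_uf_u\beta_u-\sum_{ab\in E}\kappa_{ab}\beta_a\beta_b
\]
with moderate $f_0,\dots,f_m$ and $\kappa_{ab}=\eta-\varepsilon\Lambda(\mu^{ab})\ge\eta/2$. If $j$ is not a template, then $f(v^j)\le-\varepsilon W+\varepsilon\Lambda(Y)$, because $z(v^j)\ge\mathbf 0$.

We now remove the affine part. By the same lemmas,
\[
v^{j(\beta)}_{t_u}=A_u+B_u\beta_u+\eta\sum_{a:\,au\in E}\beta_a\beta_u
\]
with $|A_u|\le m^2$ and $B_u\ge W$. Let $\pi_u(x)\coloneqq(x_{t_u}-A_u)/B_u$. Since $|v^j_t|\le W+m^2$, we have $|\pi_u(v^j)|\le3$ for all $j$. The affine function $\Phi\coloneqq f-f_0-\sum_uf_u\pi_u$ satisfies
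\[
\Phi(v^{j(\beta)})=-\sum_{ab\in E}\Big(\kappa_{ab}+\frac{\eta f_b}{B_b}\Big)\beta_a\beta_b .
\]
If $W\ge4\max_u|f_u|$, each bracket is at least $\eta/4$. At all other $v^j$, the value of $\Phi$ is at most $-\varepsilon W$ plus a moderate number. Hence a polynomially large $W$ gives
\begin{equation}\label{eq:gap}
\Phi(v^j)\begin{cases}=0&\text{if }j=j(\beta)\text{ with }\beta\text{ stable},\\ \le-\eta/4&\text{otherwise}.\end{cases}
\end{equation}

For stable $\beta$, all products in Lemma~\ref{lem:edge} vanish. So there is an affine map $\zeta\colon\R^m\to\R^d$ with $v^{j(\beta)}=\zeta(\beta)$ and $\pi(\zeta(\beta))=\beta$ for these $\beta$. The stable vectors affinely span $\R^m$, so $\zeta$ is injective. By \eqref{eq:gap}, $\Phi$ is maximized over $\A$ exactly on $\zeta(\STAB(G))$.

Finally, $z_d(x)=\mathbf 1^\top x$ is nonnegative on $\A$ and vanishes on this face. Thus $Cz_d-\Phi$ is minimized on the same face for every $C\ge0$. For large $C$, its linear part is a positive price vector.
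\end{proof}

These ratings lie within the ranges sampled in the benchmark of \cite{source}. The capacities are not restricted to the benchmark range.

The construction stores on the order of $d^{2/3}$ bits in a fleet. The next result shows that, up to a logarithm, no lossless fleet can store more.

\begin{proposition}\label{prop:states}
Under Assumption~\ref{ass}, for every $t\le d$, the fleet state $(S_1^j(t),\dots,S_n^j(t))$ takes at most $2^{O(d^{2/3}\log d)}$ values as $j$ varies. The bound does not depend on $n$ or on the battery parameters.
\end{proposition}

For the lower bound we use the theorem of G\"o\"os, Jain, and Watson \cite[Thm.~1]{gjw}: there are graphs $G$ with $m$ nodes and $\xc(\STAB(G))\ge2^{\Omega(m/\log m)}$.

\begin{theorem}[The exponent is $2/3$]\label{thm:xc}
Every fleet satisfying Assumption~\ref{ass} has
\[
\xc(\A)\le2^{O(d^{2/3}\log d)}.
\]
For large $d$, there are fleets as in Theorem~\ref{thm:face} with
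\[
\xc(\A)\ge2^{\Omega(d^{2/3}/\log d)}\quad\text{and}\quad\xc(\M)\le d^{O(1)}.
\]
\end{theorem}

\begin{proof}
For each time $t$ and each reachable fleet state, form the set of vectors $(v^j_1,\dots,v^j_t,0,\dots,0)$ over all $j$ that reach this state. A state and the next sign determine the next state and the next power. So these sets, followed by their union for $t=d$, form a recursion with at most twice as many rules as states. Proposition~\ref{prop:states} and Lemma~\ref{lem:dp} give the upper bound.

For the lower bound, apply Theorem~\ref{thm:face} to the graphs of \cite{gjw} with $m=\Theta(d^{2/3})$. Then $\xc(\A)\ge\xc(\STAB(G))$, while $\xc(\M)\le4nd$.
\end{proof}

A recent preprint \cite[App.~B]{recent} reports stable set polytopes that need linear and even semidefinite formulations of size $2^{\Omega(m)}$. Through Theorem~\ref{thm:face}, this would remove the logarithm from the lower bound and extend it to semidefinite programs. We do not rely on it.

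\section{Application to the Selection of Vertices}\label{sec:sel}
By Carath\'eodory's theorem, each objective has an optimal set $\J$ with at most $d+1$ elements. We now determine how hard it is to find an optimal set, using two known facts. Computing the maximum size $s(G)$ of a stable set is NP-hard, and under the Exponential Time Hypothesis (ETH) it is impossible in time $2^{o(m)}$ \cite{ipz}. It is also NP-hard to decide whether the fractional chromatic number of $G$ is at most a given rational $r$ \cite{lund}, that is, whether $\mathbf 1/r\in\STAB(G)$.

\begin{theorem}[Optimal selection]\label{thm:select}
Let Assumption~\ref{ass} hold, and let all data be rational.
\begin{enumerate}
\item For cost and for peak, an optimal $\J$ with $|\J|\le d+1$ can be computed in time $2^{O(d^{2/3}\log d)}$ times a polynomial in the input length.
\item Computing an optimal $\J$ is NP-hard for cost with $c>\mathbf 0$ and for peak with $q\ge\mathbf 0$, even for fleets as in Theorem~\ref{thm:face}. For cost, time $2^{o(d^{2/3})}$ times a polynomial is impossible under ETH.
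\item If one further battery with unrestricted ratings is allowed, it is NP-hard to decide whether the cost UPR of $\A$ is below $100\,\%$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Enumerate the reachable states period by period, merging equal ones. Then apply Lemma~\ref{lem:dp} to the recursion in the proof of Theorem~\ref{thm:xc}. Each derivation specifies a sign vector.

\emph{Part 2, cost.} Let $\delta\coloneqq\eta/(16m)$ and $\gamma\coloneqq\Phi+\delta\sum_u\pi_u$. At templates of stable vectors, $\gamma$ equals $\delta\sum_u\beta_u$. At all other $v^j$ it is negative, by \eqref{eq:gap} and $|\pi_u|\le3$. Write $\gamma(x)=\gamma(\mathbf 0)-\tilde c^\top x$, and let $c\coloneqq\tilde c+C\mathbf 1>\mathbf 0$ for a large $C\ge1$. The minimum cost over $\A$ is $\gamma(\mathbf 0)-\delta s(G)$. Among the $v^j$, it is attained exactly at the templates of maximum stable sets. Every optimal $\J$ contains such a template. Both claims follow with $d=O(m^{3/2})$.

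\emph{Part 2, peak.} Let $c>\mathbf 0$ be the prices of Theorem~\ref{thm:face}, and let $\hat x\coloneqq\zeta(\mathbf 1/r)$. The point $\hat x$ lies in the affine hull of the cost-minimal face, so $c^\top\hat x=\min_{\A}c^\top x$. Set $q\coloneqq Q\mathbf 1-\hat x$, with $Q$ so large that $q\ge\mathbf 0$ and $x+q\ge\mathbf 0$ on $\A$. The minimum peak is at most $Q$ if and only if some $x\in\A$ satisfies $x\le\hat x$. As $c>\mathbf 0$, such an $x$ must equal $\hat x$. So the minimum peak is at most $Q$ if and only if $\mathbf 1/r\in\STAB(G)$. Given an optimal $\J$, a linear program decides this.

\emph{Part 3.} Return to the cost instance of Part~2, and let $r\ge1$ be an integer. Since $v^{-\mathbf 1}=\mathbf 0$ and $-\mathbf 1$ is not a template, $\gamma(\mathbf 0)<0$. Put $\tau\coloneqq\delta(r-\tfrac12)-\gamma(\mathbf 0)>0$. Add an empty battery with $\overline x=\overline S=\tau/C$ and $\underline x=-\tau/C^2$. Any $j\ne-\mathbf 1$ fills it at the first sign $1$, and at most $d\tau/C^2$ is missing at the end. Its cost therefore differs from $\tau$ by at most $\tau(d+\|\tilde c\|_1)/C$, which is below $\delta/4$ for large $C$.

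The minimum cost over $j\ne-\mathbf 1$ is now within $\delta/4$ of $\delta(r-\tfrac12-s(G))$. So $\A$ contains a profile of negative cost if and only if $s(G)\ge r$. The set $\M$ always contains one, because the added battery may stay idle. Thus the UPR is defined, and it is below $100\,\%$ if and only if $s(G)\ge r$.
\end{proof}

By Part~3, unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule for choosing $\J$ secures a positive fraction of the cost saving available in $\A$ for all lossless fleets.

\section{Common Rating Ratios and Self-Discharge}\label{sec:other}
The edge batteries have different slopes, and some difference is necessary. With a single slope, all batteries respond to the same sequence $U$. Lemma~\ref{lem:stop} then splits a path at its extrema into independent pieces.

\begin{theorem}[Common rating ratio]\label{thm:common}
Let Assumption~\ref{ass} hold, and let $\overline x/\underline x$ be the same for all batteries. Then $\xc(\A)=O(d^8)$, for any number of batteries and any sizes, capacities, and initial states. For rational data, an optimal $\J$ for cost or peak can be computed in polynomial time.
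\end{theorem}
This covers all lossless fleets with $\underline x=-\overline x$. Self-discharge has the opposite effect, since the SoC can then record the entire sign vector.

\begin{theorem}[Self-discharge]\label{thm:leak}
Fix a rational $\alpha\in(0,1)$. For large $d$, there is a fleet of at most $2^{d/2}$ batteries with real parameters, self-discharge factor $\alpha$, and a common rating ratio such that $\xc(\A)\ge2^{d/4-O(1)}$. The implied constant depends on $\alpha$.
\end{theorem}
The fleet here is exponentially large, unlike that of Theorem~\ref{thm:face}. The result shows that Assumption~\ref{ass} cannot be dropped from the upper bounds in Theorems~\ref{thm:xc} and~\ref{thm:common}. Both theorems of this section are proved in the appendix.

\section{Conclusions}\label{sec:con}
For lossless storage with constant limits, the hull of all $2^d$ summed extreme actions can be described with $2^{d^{2/3+o(1)}}$ inequalities, and the exponent $2/3$ cannot be lowered. Hence no linear formulation of polynomial size can replace the sampling in \cite{source} and retain the whole hull for all such fleets. Unless $\mathrm P=\mathrm{NP}$, there is no efficient rule for optimal selection either. Both become possible when the devices share a rating ratio.

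These are asymptotic worst-case results. They do not conflict with the accuracy observed in \cite{source}, and they do not exclude efficient selection rules that come within a few percentage points of the best UPR. Whether such rules exist remains open, as does the complexity for a fixed number of rating ratios greater than one. The size $O(d^8)$ would also have to be reduced considerably for daily use.

\appendices
\section{Proof of Lemma~\ref{lem:stop}}
\begin{proof}
Let $\tilde S$ follow \eqref{eq:stop} from $S(r)$ without the upper limit. By induction,
\[
\tilde S(t)=\max\Big\{S(r)+U_t-U_r,\ U_t-\min_{[r,t]}U\Big\},
\]
so $\tilde S(t)\le\tilde S(s)$ on $[r,s]$. If $\tilde S(s)\le k$, then $S=\tilde S$ there. Otherwise $S$ reaches $k$ in $[r,s]$. Let $t$ be the last time in $[r,s]$ with $S(t)=k$. No upper clipping occurs in $(t,s]$, so $S(s)\ge k+U_s-U_t\ge k$. This proves Part~1.

Consequently, either $S(s)=k$ or $U_s-L\le S(s)<k$. In the second case, neither the actual battery nor a full one is clipped while $U$ stays in $[L,U_s]$. This proves Part~2.
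\end{proof}

\section{Proof of Lemma~\ref{lem:dp}}
\begin{proof}
Give each rule a nonnegative variable. Require that the variables of the rules of $X_K$ sum to one. For $i<K$, require that the variables of the rules of $X_i$ have the same sum as those of the rules that use $X_i$. Every derivation gives a $0/1$ solution.

Conversely, take any solution. Starting from $X_K$, the equations allow us to build a derivation from rules with positive variables. Subtract the largest multiple of it that keeps all variables nonnegative, and repeat. Each step sets a variable to zero. Once the variables of $X_K$ vanish, all variables do, because rules use only earlier sets. Thus every solution is a convex combination of at most $R$ derivations.

The sum of the fixed vectors, weighted by the variables, therefore maps the solution polytope onto $\Conv X_K$. Both objectives lead to linear programs over this polytope. The decomposition above, followed by Carath\'eodory's reduction, gives the elements.
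\end{proof}

\section{Proof of Lemma~\ref{lem:control}}
\begin{proof}
All slopes of $\varphi$ lie in $(0,1/2)$. Hence $\lceil\varphi\rceil$ is the path of a sign vector with no two consecutive ones. If $\varphi(t)$ is an integer and $0<t<D$, its signs in the periods $t-1,\dots,t+2$ are $(-1,-1,1,-1)$. Raising $N_t$ by one changes them to $(-1,1,-1,-1)$. Such times are at least $7$ apart, so the changes do not interfere. This proves the first two sentences of the lemma and shows that no template has two consecutive ones.

Call the maximal runs of periods outside $\F$ \emph{slots}. A slot is a single period or a pair $\{t_u,t_u+1\}$, and it is followed by a period of $\F$. The templates are exactly the sign vectors that equal $-1$ on $\F$ and have exactly one entry $1$ per slot. In particular, there are $N_D=\varphi(D)\ge1$ slots.

Take any sign vector. If $\Gamma_t>0$ for some $t\in\F$, then $\Lambda(\Gamma)\le2d-3d<0$. Otherwise $j_t=-1$ on $\F$. Moreover, no slot contains two ones, since they would leave $\Gamma_t=1$ in the following period. Conversely, these two conditions imply $\Gamma_t=N_t-N_{t-1}$ for all $t$. Then $\Lambda(\Gamma)$ counts the slots that contain a one, and the claim follows.
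\end{proof}

\section{Proof of Lemma~\ref{lem:edge}}
\begin{proof}
Write $\theta=\theta_a$, $k=k_{ab}$, and $\psi(t)=\varphi(t)-\theta t$. Since $\sigma_a-\sigma_{a-1}\ge\rho^{-2}=2\eta$, we have $\sigma_{a-1}<\theta\le\sigma_a-\eta$. So $\psi$ decreases on $[0,t_a]$ and increases by at least $\eta$ per period on $[t_a,D]$. Moreover,
\[
\psi(l_{a-1})=\psi(t_a)+\eta,\qquad k=\psi(t_b)-\psi(t_a)+1-\eta\ge1.
\]
For $t\le D$ we have $U_t=\psi(t)+e_t$, where $e_t\coloneqq N_t-\varphi(t)\in[0,1]$. In particular, $e_{l_u}=0$, $e_{h_u}=1$, and $e_{t_u}=\beta_u$ for $1\le u\le m$, and $e_{l_0}=0$.

\emph{Step 1: the first bit is stored.} We claim that
\begin{equation}\label{eq:min}
\min_{[0,t]}U=\psi(t_a)+\eta\beta_a\qquad(t_a\le t\le D).
\end{equation}
For $\beta_a=0$, the value $U_{t_a}$ is the minimum of $\psi$. For $\beta_a=1$, the stated value is attained at $l_{a-1}$. No value is smaller. Indeed, $\psi(s)\ge\psi(t_a)+\eta$ for $s\le l_{a-1}$ and for $s>t_a$, while $e_s\ge1/\rho_{a-1}\ge\eta$ for $l_{a-1}<s\le t_a$.

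\emph{Step 2: before $t_b$.} Without the upper limit, the SoC would be $\tilde S(t)=U_t-\min_{[0,t]}U$. For $t\le t_a$, the minimum is at least $\psi(t)$, so $\tilde S(t)\le e_t\le k$. For $t_a<t<t_b$, we have $\tilde S(t)\le\psi(t_b)-\eta+1-\psi(t_a)=k$. Hence $S=\tilde S$ before $t_b$, and
\begin{align}
S(l_u)&=0&&(u<a),\label{eq:empty}\\
S(t)&=U_t-\psi(t_a)-\eta\beta_a&&(t_a\le t<t_b).\label{eq:middle}
\end{align}

\emph{Step 3: the product.} By \eqref{eq:min}, $\tilde S(t_b)=k+\beta_b-1+\eta(1-\beta_a)$. The amount clipped in period $t_b$ is thus $\eta\beta_b(1-\beta_a)$, and the power in this period is
\begin{equation}\label{eq:power}
(1-\eta)\beta_b-\theta+\eta\beta_a\beta_b.
\end{equation}
The next two signs are $(-1,-1)$ if $\beta_b=1$ and $(1,-1)$ if $\beta_b=0$. They cause no clipping, since $\eta<\theta$ and $2\theta<k$. Therefore
\begin{equation}\label{eq:read}
S(t_b+2)=k-2\theta+\eta(1-\beta_a)(1-\beta_b).
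\end{equation}

\emph{Step 4: the bits are erased.} Let $u\ge b$. The maximum of $U$ on $[l_{a-1},h_u]$ is $U_{h_u}=\psi(h_u)+1$, and $U_{h_u}-U_{l_{a-1}}\ge k$. Lemma~\ref{lem:stop} gives
\begin{equation}\label{eq:full}
S(h_u)=k\qquad(u\ge b).
\end{equation}

The bit $\beta_u$ affects only the signs in the periods $t_u$ and $t_u+1$. By \eqref{eq:empty} and \eqref{eq:full}, $S(t)$ depends on at most one bit if $t\le t_a$ or $t\ge h_b$, and is then affine. By \eqref{eq:middle}, it is affine for $t_a\le t<t_b$. For $t_b\le t<h_b$, it depends only on $\beta_a$ and $\beta_b$, so it is affine up to a multiple of their product. With \eqref{eq:read}, this proves Parts~1 and~2.

For $u\ne b$, the power in period $t_u$ depends only on $\beta_u$, by \eqref{eq:empty}, \eqref{eq:middle}, or \eqref{eq:full}. It is nonpositive for $\beta_u=0$ and nonnegative for $\beta_u=1$. With \eqref{eq:power}, this proves Part~3. Finally, $S(D)\le3D/5$, and at least $2D$ discharging periods with $\theta>2/5$ follow. This proves Part~4.
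\end{proof}

\section{Proof of Proposition~\ref{prop:states}}
\begin{proof}
Fix $t\ge1$ and a sign vector $j$.

\emph{Step 1: the remembered points.} For irrational $\theta\in(0,1)$, the values $U^\theta_0,\dots,U^\theta_t$ are distinct. Let $r_1<r_2$ be the times of the two extreme values. For $i\ge2$ with $r_i<t$, let $r_{i+1}$ be the time of the minimum on $[r_i,t]$ if $r_i$ is a maximum, and vice versa. The sequence ends at $t$, and $r_i,r_{i+1}$ are the two extrema of $U^\theta$ on $[r_i,t]$. Lemma~\ref{lem:stop}, applied to $[0,r_2]$ and then to each later $[r_i,r_{i+1}]$, expresses $S(t)$ through $k$, $S(0)$, and the values $U^\theta_{r_i}$.

Let $\mathcal R(j)$ be the set of points $(r_i,N_{r_i})$ that occur for some irrational $\theta$. The sequence for any such $\theta$ is recovered by running the same procedure on $\mathcal R(j)$ alone. So sign vectors with the same $\mathcal R(j)$ give the same $S(t)$ for every battery with irrational slope. By continuity of \eqref{eq:stop} in $\theta$, this holds for all slopes. There are at most $(t+1)^2$ possible points, so it suffices to prove $|\mathcal R(j)|=O(t^{2/3})$. Replacing $(j,\theta)$ by $(-j,1-\theta)$ changes the sign of $U$, so we count only the maxima.

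\emph{Step 2: a counting fact.} The \emph{chord} of an interval $[r,s]$ with $r<s$ is the vector $(s-r,N_s-N_r)$, and its length is $s-r$. We use the following fact.

\smallskip
\noindent($*$) In a window of length $T\ge1$, there are at most $3T^{2/3}$ nonoverlapping intervals with pairwise distinct chords.
\smallskip

Indeed, at most $T^{2/3}$ of them are longer than $T^{1/3}$, and at most $2T^{2/3}$ different chords have length at most $T^{1/3}$.

A maximum that occurs as $r_1$ is a vertex of the upper convex hull of the path. By ($*$), there are $O(t^{2/3})$ of these. Every other maximum $s$ has a slope $\theta$ and a time $s'<s$ such that $U^\theta$ has its unique minimum on $[s',t]$ at $s'$ and its unique maximum at $s$.

Fix a power of two $T\le t$. Let $s_1<\dots<s_p$ be these maxima with $T\le t-s_i<2T$, and choose $\theta_i$ and $s_i'$ for each. We show $p=O(T^{2/3})$. Summing over $T$ and adding the point at time $t$ then completes the proof.

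\emph{Step 3: breaks.} Call $i\ge2$ a \emph{break} if $s_i'>s_{i-1}$. The intervals $[s_i',s_i]$ of the breaks are disjoint and lie in $[s_1,s_p]$. So their lengths $\omega_i$ sum to at most $T$. Their chords are distinct, because $U^{\theta_i}$ rises strictly more over $[s_i',s_i]$ than over any later interval in $[s_i,t]$. By ($*$), there are at most $3T^{2/3}$ breaks.

\emph{Step 4: between breaks.} Let $\tau_i$ be the slope of the chord of $[s_{i-1},s_i]$. The maximality of $s_{i-1}$ gives $\tau_i<\theta_{i-1}$. If $i$ is not a break, the maximality of $s_i$ gives $\tau_i>\theta_i$. Split $1,\dots,p$ into blocks, starting a new block at each break. In a block $a,\dots,b$, we get
\[
\theta_a>\tau_{a+1}>\theta_{a+1}>\dots>\tau_b>\theta_b .
\]
So the chords within a block have distinct slopes. By ($*$), the first block has at most $3T^{2/3}$ chords.

In any other block, $a$ is a break. The range of $U^{\theta_a}$ on $[s_a',t]$ equals its rise over $[s_a',s_a]$ and is thus at most $\omega_a$. Since also $U^{\theta_b}_{s_b}\ge U^{\theta_b}_t$, we obtain
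\begin{align*}
(\theta_a-\theta_b)(t-s_b)&=(U^{\theta_a}_{s_b}-U^{\theta_a}_t)-(U^{\theta_b}_{s_b}-U^{\theta_b}_t)\le\omega_a .
\end{align*}
The slopes of this block therefore lie in an interval of length $\omega_a/T$. Distinct fractions with denominators at most $T^{1/3}$ differ by at least $T^{-2/3}$. Hence the block has at most $1+\omega_aT^{-1/3}$ chords of length at most $T^{1/3}$. Over all these blocks, this gives at most $4T^{2/3}$ short chords. There are at most $T^{2/3}$ longer ones. Altogether, $p\le1+11T^{2/3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:common}}
\begin{proof}
All batteries have the same slope, so $U$ is a function of the lattice point. There are $O(d^2)$ lattice points and thus $O(d^2)$ values of $U$, which we call levels. Consider a piece of a path from a point $p$ at time $r$ to a point $p'$ at time $r'$. Its \emph{record} is the vector whose entry $t\in(r,r']$ is the energy absorbed by the fleet between $r$ and $t$, with zeros elsewhere. For levels $L$ and $H$, define three sets of records:
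\begin{itemize}
\item $X^-(p,p',H)$, for pieces with $U(p)\le U\le H$ when all batteries are empty at $p$;
\item $X^+(p,p',L)$, for pieces with $L\le U\le U(p)$ when all batteries are full at $p$;
\item $X^0(p',L,H)$, for pieces from the origin with $\min U=L$ and $\max U=H$, under the actual initial states.
\end{itemize}
For $r=r'$, each set is $\{\mathbf 0\}$ or empty.

Take a piece of the first kind with $r<r'$. Its first step raises $U$. So $U$ attains its maximum at some point $p''$ at a time $s>r$, and $p''$ is reached from $\hat p\coloneqq p''-(1,1)$. By Lemma~\ref{lem:stop}, the energy absorbed up to time $s$ is
\[
e=\sum_iw_i\min\{k_i,U(p'')-U(p)\},
\]
and afterwards the fleet moves as if it were full. Hence the record lies in
\[
X^-(p,\hat p,U(p''))+e\,\mathbf 1_{[s,r']}+X^+(p'',p',U(p)),
\]
where $\mathbf 1_{[s,r']}$ is an indicator vector. Conversely, for every $p''$ with $r<s\le r'$ and $U(p)<U(p'')\le H$, each element of this sum is the record of a piece of the first kind. These sums are the rules of $X^-$. The rules of $X^+$ are symmetric.

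For a piece of the third kind with $r'>0$, let $p''$ at time $s\ge1$ be the last point at which $U$ leaves its previous range. Suppose that it is a new maximum; the other case is symmetric. Then $U(p'')=H$, and Lemma~\ref{lem:stop} gives the absorbed energy
\[
e=\sum_iw_i\big(\min\{k_i,\max\{S_i(0)+H,H-L\}\}-S_i(0)\big).
\]
As before, the records of these pieces are exactly the elements of the rules
\[
X^0(\hat p,L,H')+e\,\mathbf 1_{[s,r']}+X^+(p'',p',L),\qquad H'<H.
\]

Each rule is specified by at most four points or levels, so there are $O(d^8)$ rules. Each splits the times $[r,r']$ into $[r,s-1]$ and $[s,r']$, so no derivation uses a set twice. The union of the sets $X^0$ with $r'=d$ consists of all $z(v^j)$, and each derivation specifies $j$. Since $z$ is linear and invertible, we may apply $z^{-1}$ to all rules and use Lemma~\ref{lem:dp}.
\end{proof}

\section{Proof of Theorem~\ref{thm:leak}}
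\begin{proof}
We use the parameter count of Fiorini, Rothvo{\ss}, and Tiwary \cite{polygons}. A polytope with $R$ facets has dimension less than $R$. Together with an affine map to $\R^d$, it is described by at most $R(R+d)$ real numbers. The vertices of its image are rational functions of these numbers. Hence the vertex coordinates of $\A$ generate a field of transcendence degree at most $R(R+d)$ over $\mathbb Q$, where $R=\xc(\A)$.

Fix $K$ with $\alpha^K/(1-\alpha)<\alpha^2$, and let $m=\lfloor(d-1-K)/2\rfloor$. Consider the $n=2^m$ sign vectors that consist of a single $1$, then $m$ pairs $(1,-1)$ or $(-1,1)$, and then only ones. Let $s_t(j)$ be the unclipped SoC of an initially empty battery with ratings $1$ and $-\alpha^2/2$.

This SoC is nonnegative, because each discharging run has length at most two and starts from a value of at least $1$. Up to the end of the pairs, there are no three consecutive ones, so $s_t(j)\le1/(1-\alpha)-\alpha^2$. Afterwards $s_t(j)$ increases strictly and ends above this bound. Thus $s_d(j)>s_t(j)$ for all $t<d$. The $n$ final values are distinct, since a nonzero polynomial with coefficients in $\{-1,0,1\}$ has no rational root in $(0,1)$.

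Number the sign vectors $j^1,\dots,j^n$ by increasing final value. Give battery $i$ a rational capacity below $s_d(j^i)$, but above $s_t(j^i)$ for all $t<d$ and above $s_d(j^{i'})$ for all $i'<i$. Its power in period $d$ is $1$ under $j^{i'}$ for $i'<i$, and less than $1$ under $j^i$. Its power in period $1$ is $1$ under all these vectors. So the rational matrix with the entries $y^{j^{i'}}_{i,1}-y^{j^{i'}}_{i,d}$ is triangular and invertible.

Now scale the batteries by algebraically independent numbers $\lambda_1,\dots,\lambda_n>0$. By invertibility, each $\lambda_i$ is a rational linear combination of the numbers $v^{j^{i'}}_1-v^{j^{i'}}_d$. Every $v^j$ is a vertex of $\A$ \cite[Prop.~1]{source}. Therefore $2^m\le R(R+d)$, which gives $R\ge2^{m/2}-d$.
\end{proof}

\end{document}
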